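# Absolute value preconditioning for dissipative linear systems: sharp eigenvalue bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vecharynski and Knyazev bounded the eigenvalues of $TA$ by those of $T|A|$ when $T$ is positive definite and $A$ is real symmetric with $p$ negative eigenvalues. We extend their theorem to non-Hermitian matrices that have positive semidefinite imaginary part and are congruent to a unitary matrix. The congruence defines $|A|$, which for normal $A$ is the usual absolute value, and $p$ becomes a real number, the total phase of $A$. Order the eigenvalues $\lambda_j$ of $TA$ and $\mu_j$ of $T|A|$ by modulus. For every integer $m>p$ we prove
$$\frac{m-p}{m+p}\,\mu_{j-m+1}\le|\lambda_j|\le\frac{m+p}{m-p}\,\mu_{j+m-1}$$
whenever the indices are in range, and no better constant holds for all $j$ and all dimensions. We also find the sharp bounds that are independent of $p$, and show that none exists for phases in an arc longer than a semicircle. Finally, we bound the number of preconditioned GMRES steps in terms of $p$ and the spectrum of $T|A|$.

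## 1. Introduction

Discretized Helmholtz problems are indefinite. With absorption or impedance boundary conditions they are also non-Hermitian. For a suitable sign convention their matrices are *dissipative*, that is, $\operatorname{Im}A=(A-A^*)/(2i)\ge0$. We consider systems $Ax=b$ of this kind with a Hermitian positive definite (HPD) preconditioner $T$.

For real symmetric $A$, Vecharynski and Knyazev [13] proposed taking $T\approx|A|^{-1}$ and called this *absolute value* (AV) preconditioning. Let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of $T|A|$, and let $\tilde\lambda_1\le\dots\le\tilde\lambda_p<0<\tilde\lambda_{p+1}\le\dots\le\tilde\lambda_n$ be those of $TA$. Their main result [13, Theorem 2.3] is
$$-\mu_{n-j+1}\le\tilde\lambda_j\le-\mu_{p-j+1}\quad(j\le p),\qquad \mu_{j-p}\le\tilde\lambda_j\le\mu_j\quad(j>p).\tag{1.1}$$
Thus a few outliers of $T|A|$, however extreme, produce only a few outliers of $TA$. The proof uses the Courant–Fischer theorem, which does not apply to the eigenvalues of a non-Hermitian matrix.

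The non-Hermitian results known to us are of a different type. Weyl's inequalities [10] bound products of eigenvalues, so one extreme outlier affects every bound. The arguments of the eigenvalues are majorized by the phases of the matrix; see Horn and Steinberg [9], Furtado and Johnson [7], and Wang, Chen, Khong, and Qiu [14]. This theory of phases is the closest earlier work and is our main tool, but it treats arguments and moduli separately. The individual bounds of Drury and Lin [6] concern singular values and deteriorate as the sector containing the numerical range opens to a half-plane. Kahan's bounds for nearly Hermitian matrices [11] contain a factor $\log n$.

We prove an inequality for dissipative matrices that contains (1.1), and derive from it dimension-independent bounds on individual eigenvalue moduli. We assume that $A$ is congruent to a unitary matrix. This holds if $A$ is nonsingular and normal, or if $\operatorname{Im}A>0$. The index shift of (1.1) survives at the price of an explicit factor. We show that the factor is necessary by constructing pairs for which $TA$ has a single eigenvalue of high multiplicity.

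Since eigenvalues alone do not control GMRES, we also estimate the residual directly. For condition number $\kappa$ and tolerance $\varepsilon$, the order $\kappa\log(1/\varepsilon)$ is known in this setting. See [3] for spectra avoiding a sector, [2] for spectral sets that cover the nonnormal case, and [5] for lower bounds. We obtain the order $\sqrt{\kappa p\log(1/\varepsilon)}$ when $\log(1/\varepsilon)\le p\le\kappa\log(1/\varepsilon)$. We also allow outliers of $T|A|$, in the spirit of the conjugate gradient bounds of [1].

Section 2 contains the eigenvalue bounds and Section 3 the extremal examples. Convergence is treated in Section 4, and Section 5 concludes.

## 2. AV preconditioning for dissipative systems

We write $\operatorname{Re}M=(M+M^*)/2$ and count eigenvalues with algebraic multiplicity. Arguments of nonzero numbers in the closed upper half-plane are taken in $[0,\pi]$.

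**Definition 2.1.** Let $A\in\mathbb C^{n\times n}$ be nonsingular and dissipative. An HPD matrix $|A|$ is an *absolute value* of $A$ if $U=|A|^{-1/2}A|A|^{-1/2}$ is unitary. The arguments $\theta_1\ge\dots\ge\theta_n$ of the eigenvalues of $U$ are the *phases* of $A$. Its *total phase* is $p=(\theta_1+\dots+\theta_n)/\pi$.

For normal $A$ we take $|A|=(A^*A)^{1/2}$. For Hermitian $A$, the total phase is the number of negative eigenvalues. The model problem of [13] with absorption added, $A=L-(c^2-i\eta)I$ with $\eta>0$, is normal and dissipative.

If $\operatorname{Im}A>0$, simultaneous diagonalization of $\operatorname{Re}A$ and $\operatorname{Im}A$ gives $A=Z^*DZ$ with $D$ diagonal and unitary. Then $Z^*Z$ is an absolute value; this is the symmetric polar decomposition of [14]. More generally, it suffices that the form $\operatorname{Re}A$ be nondegenerate on $\ker\operatorname{Im}A$, since this kernel then splits off by a congruence.

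For $M$ with $\operatorname{Im}M>0$, let $\psi_1(M)\ge\psi_2(M)\ge\dots$ be the arccotangents, in $(0,\pi)$, of the eigenvalues of the pencil $(\operatorname{Re}M,\operatorname{Im}M)$. Let $\Phi(M)$ be their sum. These quantities are invariant under congruence, so they are defined for the restriction $M|_E$ of the form $M$ to a subspace $E$. For normal $M$, the $\psi_j(M)$ are the arguments of the eigenvalues. The following facts are known [7, 9, 14].

**Lemma 2.2.** *Let $\operatorname{Im}M>0$.*

1. *$\Phi(M)$ is the sum of the arguments of the eigenvalues of $M$.*
2. *$\Phi(M)-\pi\operatorname{codim}E\le\Phi(M|_E)\le\sum_{j\le\dim E}\psi_j(M)$.*
3. *$\Phi(M+S)\le\Phi(M)$ for Hermitian $S\ge0$.*

*Proof.* The two quantities in part 1 are continuous arguments of $\det M$ on a convex set, and they agree at $M=iI$. Parts 2 and 3 follow from interlacing and monotonicity for definite Hermitian pencils. ∎

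For $s+p<k$, define
$$K(k,s,p)=\frac{\cos\frac{\pi(s-p)}{2k}}{\cos\frac{\pi(s+p)}{2k}}.$$

**Theorem 2.3.** *Let $A$ be nonsingular and dissipative, with absolute value $|A|$, phases $\theta_l$, and total phase $p$. Let $T$ be HPD. Denote the eigenvalues of $T|A|$ by $\mu_1\le\dots\le\mu_n$ and those of $TA$ by $\lambda_j$, with $|\lambda_1|\le\dots\le|\lambda_n|$. Let $0\le s<k\le n$ be integers.*

*For $0<t\le\mu_{s+1}$ and every set $J$ of $k$ indices with $\lambda_j\ne t$,*
$$\sum_{j\in J}\arg(\lambda_j-t)\le\frac\pi2(k+s)+\frac12\sum_{l=1}^{k-s}\theta_l.\tag{2.1}$$
*Moreover,*
$$|\lambda_k|\ge\mu_{s+1}/K,\qquad|\lambda_{n+1-k}|\le K\mu_{n-s}\tag{2.2}$$
*in each of the following cases:*

*(a) $k>s+p$ and $K=\dfrac{k-s+p}{k-s-p}$;*

*(b) $k>s+p$, $p\le s$, and $K=K(k,s,p)$;*

*(c) $k>2s$ and $K=K(k,s,k/2)=\tan\left(\dfrac\pi4+\dfrac{\pi s}{2k}\right)$.*

*Proof.* Put $R=|A|^{1/2}T^{1/2}$ and
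$$X=T^{1/2}AT^{1/2}=R^*UR,\qquad H=R^*R.$$
The matrix $X$ is dissipative with eigenvalues $\lambda_j$, and $H$ has eigenvalues $\mu_j$. Each of $R$ and $R^*$ stretches vectors by at least $\sqrt{\mu_{s+1}}$ on a subspace of codimension $s$. Each stretches them by at most $\sqrt{\mu_{n-s}}$ on another such subspace. Hence
$$X\text{ has at most }2s\text{ singular values below }\mu_{s+1}\text{ and at most }2s\text{ above }\mu_{n-s}.\tag{2.3}$$

Suppose first that $\operatorname{Im}A>0$. Lemma 2.2 gives
$$\sum_{j=1}^n\arg\lambda_j=\Phi(X)=\Phi(U)=\pi p.\tag{2.4}$$
By Schur's theorem, $X$ has a $k$-dimensional invariant subspace $V$ with eigenvalues $\lambda_j$, $j\in J$. It contains a subspace $E$ of dimension $k-s$ on which the form $H-tI$ is nonnegative. The matrix $X-H$ is congruent to $U-I$, whose eigenvalues have arguments $(\pi+\theta_l)/2$. Therefore
$$\begin{aligned}\sum_{j\in J}\arg(\lambda_j-t)&=\Phi\big((X-tI)|_V\big)\le\pi s+\Phi\big((X-tI)|_E\big)\\&\le\pi s+\Phi\big((X-H)|_E\big)\le\pi s+\sum_{l=1}^{k-s}\frac{\pi+\theta_l}2.\end{aligned}$$
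This is (2.1). For general $A$, keep $|A|$, $T$, and the eigenvectors of $U$, and replace $\theta_l$ by $(1-\delta)\theta_l+\delta\pi/2$. Letting $\delta\to0$ proves (2.1) and (2.4).

The matrix $A^{-*}$ has absolute value $|A|^{-1}$ and the same phases as $A$. Passing to the pair $(T^{-1},A^{-*})$ replaces $\lambda_j$ by $1/\bar\lambda_j$ and $\mu_j$ by $1/\mu_j$. It therefore suffices to prove the first bound in (2.2). Scale $T$ so that $\mu_{s+1}=1$. Since $K\ge1$, we may assume that $\varrho=|\lambda_k|<1$. Take $J=\{1,\dots,k\}$.

*Cases (a) and (b).* For $j\le k$,
$$\pi-\arg(\lambda_j-1)\le g(\arg\lambda_j),\qquad g(\alpha)=\arctan\frac{\varrho\sin\alpha}{1-\varrho\cos\alpha}.$$
The function $g$ is concave on $[0,\pi]$, because $1+2g'(\alpha)=(1-\varrho^2)/|1-\varrho e^{i\alpha}|^2$ decreases there. Let $\alpha$ be the mean of $\arg\lambda_1,\dots,\arg\lambda_k$. By (2.4), $\alpha\le\pi p/k$. Inequality (2.1) and concavity give
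$$g(\alpha)\ge\eta:=\frac{\pi(k-s-p)}{2k}>0.$$
Expanding $\sin(g(\alpha)-\eta)\ge0$, we obtain
$$\frac1\varrho\le\frac{\sin(\alpha+\eta)}{\sin\eta}.\tag{2.5}$$
In particular, $\alpha+\eta<\pi$. Since $\sin x/x$ decreases on $(0,\pi)$, the right-hand side is at most $(\alpha+\eta)/\eta$. This gives (a). If $p\le s$, then
$$\alpha+\eta\le\frac\pi2-\frac{\pi(s-p)}{2k}\le\frac\pi2,$$
and (2.5) gives (b).

*Case (c).* By continuity we may assume $\operatorname{Im}A>0$. Let $X_V$ be the restriction of $X$ to $V$, and put
$$Z=(X_V-I)(X_V+I)^{-1}=I-2(X_V+I)^{-1}.$$
Then $\operatorname{Im}Z>0$. For $y=(X_V+I)v$ we have $\operatorname{Re}y^*Zy=\|Xv\|^2-\|v\|^2$. By (2.3), the form $\operatorname{Re}Z$ is nonnegative on a subspace of dimension $k-2s$. Lemma 2.2 yields
$$\Phi(Z)\le\frac\pi2(k-2s)+2\pi s.$$
On the other hand, for $j\le k$,
$$\arg\frac{\lambda_j-1}{\lambda_j+1}=\pi-\arctan\frac{2\operatorname{Im}\lambda_j}{1-|\lambda_j|^2}\ge\pi-2\arctan\varrho.$$
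Summing over $j$ gives $\arctan\varrho\ge\pi/4-\pi s/(2k)$, which is (c). ∎

Case (a) with $m=k-s$ is the bound in the abstract. For real spectra, (2.1) loses no factor.

**Corollary 2.4.** *For Hermitian $A$, inequality (2.1) implies (1.1).*

*Proof.* If $k>s$ eigenvalues of $TA$ lie to the left of $\mu_{s+1}$, then (2.1) gives $k\le s+p$. Since $TA$ has $p$ negative eigenvalues, at most $s$ positive ones lie below $\mu_{s+1}$. This is $\tilde\lambda_j\ge\mu_{j-p}$. The pairs $(T,-A)$ and $(T^{-1},\pm A^{-1})$ give the other three bounds. ∎

The next corollary bounds the number of outliers independently of their size, of $n$, and of $p$.

**Corollary 2.5.** *Under the assumptions of Theorem 2.3, suppose that all but $N$ eigenvalues of $T|A|$ lie in $[\delta_0,\delta_1]$. Then all but at most $4N$ eigenvalues of $TA$ satisfy $(\sqrt2-1)\delta_0\le|\lambda|\le(\sqrt2+1)\delta_1$.*

*Proof.* Apply (c) at each end of the spectrum, with $s$ the number of outliers at that end and $k=4s+1$. If $k>n$, there is nothing to prove. ∎

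Case (c) also holds without Definition 2.1.

**Corollary 2.6.** *Let $A$ be any nonsingular dissipative matrix and let $T$ be HPD. Let $\mu_j'$ and $\mu_j''$ be the increasingly ordered eigenvalues of $T(A^*A)^{1/2}$ and $T(AA^*)^{1/2}$. Then case (c) holds with $\mu_j=\sqrt{\mu_j'\mu_j''}$. If $A$ is complex symmetric and $T$ is real, then $\mu_j'=\mu_j''$.*

*Proof.* The polar decomposition gives $A=(AA^*)^{1/4}Q(A^*A)^{1/4}$ with $Q$ unitary, so (2.3) holds. The proof of (c) used only (2.3) and $\operatorname{Im}A>0$, and the latter is arranged by passing to $A+i\delta I$. For the last claim, note that $AA^*=\overline{A^*A}$. ∎

## 3. Extremal AV preconditioners

If $T$, $A$, and $|A|$ commute, then $|\lambda_j|=\mu_j$. Extremal pairs must therefore be noncommuting. We construct them with Blaschke–Potapov products and the description of finite-rank perturbations by inner functions, as in Clark [4].

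### 3.1. A matrix polynomial

**Lemma 3.1.** *Let $d,k$ be integers with $1\le d\le k/2$, and put $\beta=\pi d/k$. There is a $d\times d$ matrix polynomial $\Theta$ with the following properties.*

1. *$\det\Theta(w)=w^k$ and $\Theta(1/w)=\Theta(w)^{-1}$.*
2. *$0<\Theta(u)<I$ for $0<u<1$.*
3. *For $0<\tau<\beta$, the matrix $\Theta(e^{i\tau})$ is unitary with eigenvalue arguments in $(0,\pi)$.*
4. *The function $F=(I-\Theta)(I+\Theta)^{-1}$ has the form*
$$F(w)=G^*(W+wI)(W-wI)^{-1}G,$$
*where $G\in\mathbb C^{k\times d}$ has rank $d$, and $W$ is unitary with spectrum in $\{e^{i\tau}:\beta\le\tau\le2\pi-\beta\}$. The eigenvalue $e^{i\beta}$ of $W$ has multiplicity $d$.*

*Proof.* We begin with a factorization. Let $0<\gamma\le\pi$. Suppose that a unitary matrix $Q$ has eigenvalue arguments in $[0,\pi]$ with sum $h\gamma$, and that at most $h$ of them are nonzero. We claim that $Q$ is a product of $h$ matrices $R_v=I+(e^{i\gamma}-1)vv^*$ with $\|v\|=1$.

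We use induction on $h$, the case $h=0$ being trivial. The largest argument $a$ is at least $\gamma$. If $a=\gamma$, or if fewer than $h$ arguments are nonzero, let $v$ be an eigenvector for $e^{ia}$. Otherwise there is an argument $b$ with $0<b<\gamma<a$, and we work in the plane of the two eigenvectors. Since
$$(e^{ix}-1)^{-1}=-\tfrac12-\tfrac i2\cot\tfrac x2,$$
some unit vector in this plane satisfies $v^*(Q-I)^{-1}v=(e^{i\gamma}-1)^{-1}$. Then $Q-R_v$ is singular on the plane, so $QR_v^{-1}$ has arguments $0$ and $a+b-\gamma$ there. In either case the induction hypothesis applies to $QR_v^{-1}$.

Now put $h=\lfloor k/2\rfloor$ and $\zeta=e^{i\beta}$. Let $\Sigma(w)=I$ for even $k$, and $\Sigma(w)=\operatorname{diag}(w,1,\dots,1)$ for odd $k$. The claim with $\gamma=2\beta$ gives $-\Sigma(\zeta)^{-1}=R_{v_1}\cdots R_{v_h}$. Define
$$\Psi(w)=\prod_{j=1}^h\big(I+(\zeta w-1)v_jv_j^*\big),\qquad\Theta(w)=\Psi(w)\Sigma(w)\Psi(\bar w)^*.$$
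The polynomial $\Theta$ is unitary on the unit circle and contractive in the disc. By construction,
$$\det\Theta(w)=w^k,\qquad\Theta(\bar w)=\Theta(w)^*,\qquad\Theta(1)=I,\qquad\Theta(\zeta)=-I.$$
Property 1 follows. If $\|\Theta(w)x\|=\|x\|$ at an interior point, then $\Theta(\cdot)x$ is constant by the maximum principle, and so $x=0$. Thus $\Theta$ is a strict contraction in the open disc. Property 2 now follows from the product formula.

Choose the eigenvalue arguments of $\Theta(e^{i\tau})$ analytic in $\tau$ and zero at $\tau=0$. Their sum is $k\tau$. They are nondecreasing, because $-i\Theta^*\,d\Theta/d\tau$ is a sum of orthogonal projections. At $\tau=\beta$ they are positive odd multiples of $\pi$ with sum $\pi d$, so all equal $\pi$. By analyticity they increase strictly, which proves property 3.

The rational function $F$ has positive definite real part in the disc and is skew-Hermitian on the circle away from its poles. Also, $F(0)$ is HPD. Its Herglotz representation is therefore a finite sum,
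$$F(w)=\sum_{|\xi|=1}\frac{\xi+w}{\xi-w}M_\xi,\qquad M_\xi\ge0.$$
Factoring the $M_\xi$ gives $W$ and $G$, where $\xi$ has multiplicity $\operatorname{rank}M_\xi$ and $G^*G=F(0)$.

The poles of $I+F=2(I+\Theta)^{-1}$ are simple. By the local Smith form, $\operatorname{rank}M_\xi$ equals both $\dim\ker(I+\Theta(\xi))$ and the order of $\xi$ as a zero of $\det(I+\Theta)$. This determinant has no zeros in the open disc and equals $w^k\det(I+\Theta(1/w))$. It therefore has exactly $k$ zeros, all on the circle, and $W$ has order $k$. The remaining claims follow from property 3, the symmetry $\Theta(\bar w)=\Theta(w)^*$, and $\Theta(\zeta)=-I$. ∎

### 3.2. Sharpness of the constants

**Theorem 3.2.** *Let $1\le s<k$ be integers, and let $0<p\le k/2$ with $s+p<k$. There are a dissipative unitary matrix $A$ of order $k$ and total phase $p$, and an HPD matrix $T$, such that $\mu_{k-s}=1$ and every eigenvalue of $TA$ equals $K(k,s,p)e^{i\pi p/k}$.*

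*Proof.* Put $\rho=K(k,s,p)$, $\alpha=\pi p/k$, and $\lambda=\rho e^{i\alpha}$. Choose
$$(d,u)=(s,1/\rho)\ \text{ if }2s\le k,\qquad(d,u)=(k-s,e^{-i\alpha})\ \text{ if }2s>k,$$
and apply Lemma 3.1. In the second case $\alpha<\beta$. In both cases, therefore, $(u+u^{-1})I-W-W^*$ is HPD. Define
$$\phi(w)=\lambda u\,\frac{1-uw}{u-w},\qquad N=\phi(W),\qquad B=\big((u+u^{-1})I-W-W^*\big)^{-1/2}G.$$
We use the scalar identity
$$\frac{u^{-1}-u}{u+u^{-1}-\xi-\xi^{-1}}\cdot\frac{\phi(\xi)}{\phi(\xi)-\phi(w)}=\frac{\xi(u-w)}{(\xi-u)(\xi-w)}=\frac12\left(\frac{\xi+u}{\xi-u}-\frac{\xi+w}{\xi-w}\right).$$
Applied to $W$, it gives
$$2(u^{-1}-u)B^*N\big(N-\phi(w)I\big)^{-1}B=F(u)-F(w).\tag{3.1}$$
Since $\phi(1/u)=0$ and $F(1/u)=-F(u)$, it follows that $(u^{-1}-u)B^*B=F(u)$. Set
$$L=I+2(u^{-1}-u)B\big(I-F(u)\big)^{-1}B^*.$$
Then $LB=B\Theta(u)^{-1}$, and $L$ is the identity on $\ker B^*$. Because $\Theta(u)$ commutes with $B^*B$, the matrix $L$ is unitarily similar to $\Theta(u)^{-1}\oplus I_{k-d}$. By (3.1),
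$$\frac{\det(LN-\phi(w)I)}{\det(N-\phi(w)I)}=\frac{\det(I-F(w))}{\det(I-F(u))}.$$
Now $\det(I-F(w))=2^dw^k/\det(I+\Theta(w))$ vanishes to order $k$ at $w=0$. Thus $\lambda=\phi(0)$ is the only eigenvalue of $LN$, and also of $NL$.

Suppose that $2s\le k$. Then $\phi(e^{i\tau})=e^{i(\alpha+\chi)}$, where
$$\tan\frac\chi2=\frac{\rho-1}{\rho+1}\cot\frac\tau2=\tan\frac\alpha2\tan\frac\beta2\cot\frac\tau2.$$
On the spectrum of $W$ this gives $|\chi|\le\alpha\le\pi/2$. Hence $A=N$ is unitary and dissipative. The matrix $T=L$ is HPD, and its $k-s$ smallest eigenvalues equal $1$.

Suppose that $2s>k$. Then
$$\phi(e^{i\tau})=\rho\,\frac{\sin((\tau-\alpha)/2)}{\sin((\tau+\alpha)/2)}$$
increases on $[\beta,2\pi-\beta]$ and equals $1$ at $\tau=\beta$. Hence $T=N$ is HPD, and its $k-s$ smallest eigenvalues equal $1$. The matrix $A=L$ is unitary and dissipative by properties 1 and 3 of Lemma 3.1.

In both cases $|A|=I$, and (2.4) shows that the total phase is $k\alpha/\pi=p$. ∎

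Appending identity blocks gives examples of every order $n\ge k$. Passing to $(T^{-1},A^{-*})$ gives examples for the lower bound in (2.2). Leaving aside the trivial cases $K=1$, we draw four conclusions.

- The constant in (b) is attained for every admissible triple $(k,s,p)$.
- The constant in (c) is attained at $p=k/2$, so it is the best constant independent of $p$.
- The constant in (a) is the best one depending only on $m=k-s$ and $p$, since $K(k,k-m,p)\to(m+p)/(m-p)$ as $k\to\infty$.
- For matrices of total phase at most $p$, a uniform bound (2.2) exists if and only if $k>s+\min\{s,p\}$. Failure for $k\le s$ is clear from $A=I$. For $s<k\le s+\min\{s,p\}$, let the total phase in Theorem 3.2 increase to $k-s$.

### 3.3. Phases outside a semicircle

The half-plane assumption in case (c) cannot be relaxed by any angle.

**Proposition 3.3.** *Let $0<\epsilon<\pi/2$, $k\ge1$, and $M>0$. There are a unitary $A$ with eigenvalue arguments in $[-\epsilon,\pi]$ and an HPD $T$ such that $T|A|$ has only one eigenvalue above $1$, while $TA$ has $k$ eigenvalues of modulus greater than $M$.*

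*Proof.* The origin is interior to the triangle with vertices $(u_1,u_2,u_3)=(e^{-i\epsilon},i,-1)$. Let $S$ be $\delta$ times the cyclic shift of order $k$. Substitute $\operatorname{Re}S$ and $\operatorname{Im}S$ into the three affine barycentric coordinate functions of the triangle. For small $\delta>0$, this gives HPD matrices $P_l$ with $\sum P_l=I$ and $\sum u_lP_l=S$.

Stack the matrices $P_l^{1/2}$ into an isometry $V$, and put $A=u_1I_k\oplus u_2I_k\oplus u_3I_k$. Then $V^*AV=S$. With $D=\operatorname{diag}(b,1,\dots,1)$, take
$$T=VDV^*+\tau(I-VV^*).$$
As $\tau\downarrow0$, $k$ eigenvalues of $TA$ tend to those of $DS$, all of which have modulus $\delta b^{1/k}$. Choose $b$ large and then $\tau$ small. ∎

## 4. Convergence of the preconditioned minimal residual method

At step $k$, the method minimizes $\|r^{(k)}\|_T=\|T^{1/2}r^{(k)}\|$ over iterates in $x^{(0)}+\mathcal K_k(TA,Tr^{(0)})$. It is GMRES applied to $X=T^{1/2}AT^{1/2}$, and it is preconditioned MINRES when $A$ is Hermitian. We treat the resolvent as a meromorphic function, a viewpoint developed by Nevanlinna [12]. In this section $C$ and $c$ denote positive absolute constants that may change from line to line.

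**Theorem 4.1.** *Let $A$ and $T$ be as in Theorem 2.3. Let $q,s\ge0$ be integers with $q+s<n$, and let $0<\varepsilon\le1/2$. Put*
$$\kappa=\frac{\mu_{n-s}}{\mu_{q+1}},\qquad\ell=\log\frac1\varepsilon+\sum_{j=1}^q\log\frac{\mu_{q+1}}{\mu_j}.$$
*In exact arithmetic, $\|r^{(k)}\|_T\le\varepsilon\|r^{(0)}\|_T$ whenever*
$$k\ge C\left(s+\ell\sqrt{\kappa\min\{\kappa,\,1+p/\ell\}}\right).$$

*Proof.* Scale $T$ so that $\mu_{q+1}=1$. Put $Y=X^{-1}$ and $\Pi=\prod_{j\le q}\mu_j^{-1}$. Let $v$ and $y$ be the unit vectors in the directions of $T^{1/2}r^{(0)}$ and $T^{1/2}r^{(k)}$, which we may assume nonzero. Optimality gives $y^*X^jv=0$ for $1\le j\le k$. Hence
$$f(z)=y^*(I-zY)^{-1}v$$
vanishes to order at least $k+1$ at infinity, and $f(0)=\|r^{(k)}\|_T/\|r^{(0)}\|_T$. We estimate $f$ on the quarter circle
$$\Gamma=\{\tfrac12e^{-i\tau}:\pi/4\le\tau\le3\pi/4\}.$$

*Step 1: reduction to $\Gamma$.* For invertible $M_0$ and any $M$, put $\Xi=\prod_j(1+\|M_0^{-1}\|\sigma_j(M-M_0))$, where $\sigma_j$ are the singular values. Bounding the singular values of $M_0^{-1}M$ gives
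$$\left|\frac{\det M}{\det M_0}\right|\le\Xi,\qquad\left\|\frac{\operatorname{adj}M}{\det M_0}\right\|\le\|M_0^{-1}\|\,\Xi.\tag{4.1}$$
Horn's inequality $\prod_{j\le i}\sigma_j(M_1M_2)\le\prod_{j\le i}\sigma_j(M_1)\sigma_j(M_2)$ [10], applied to $Y=R^{-1}U^*R^{-*}$, gives $\prod_j\max\{1,\sigma_j(Y)\}\le\Pi$.

Obtain $Y_0$ from $Y$ by lowering all singular values above $1$ to $1$. Let $d_0(z)=\det(I-zY)/\det(I-zY_0)$. On $|z|\le1/2$ the product $d_0f$ is analytic, and (4.1) gives $|d_0|\le\Pi$ and $|d_0f|\le2\Pi$. By subharmonicity,
$$\log f(0)\le\log(2\Pi)+\tfrac14\max_\Gamma\log|f|.$$
Since $\ell\ge\log2$, it suffices to prove that $\log|f|\le-8\ell$ on $\Gamma$.

*Step 2: boundary values.* For $\operatorname{Im}z<0$ we have $\operatorname{Im}(z^{-1}I-Y)\ge(\operatorname{Im}z^{-1})I>0$. Consequently,
$$\|(I-zY)^{-1}\|\le|z|/|\operatorname{Im}z|.\tag{4.2}$$
Moreover, for $x\ne0$, the function $f_x(z)=z^{-1}x^*(z^{-1}I-Y)^{-1}x$ has argument in $(-\pi,\pi)$. Thus $\operatorname{Re}f_x^{1/3}$ is a positive harmonic function that dominates $|f_x|^{1/3}/2$. Let $P_z$ be the Poisson measure of the lower half-plane. As in Kolmogorov's inequality, $\int|f_x|^{1/3}dP_z\le2|f_x(z)|^{1/3}$. Polarization and (4.2) give
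$$\int_{\mathbb R}|f|^{1/3}\,dP_z\le C,\qquad z\in\Gamma.\tag{4.3}$$

*Step 3: the case $\nu:=1+p/\ell\le\kappa$.* Let $\Omega$ be the complement of $[-\nu,2\kappa]$ in the Riemann sphere. Denote its Green function by $g$ and its harmonic measure by $\omega_z$. The map
$$w(z)=\sqrt{(z+\nu)/(2\kappa-z)},\qquad\operatorname{Im}w<0,$$
takes $\Omega$ onto the lower half-plane, with $w(\infty)=-i$. Fix $z\in\Gamma$ and write $w(z)=ae^{-i\vartheta}$. Directly from the formula,
$$\sqrt{\nu/(5\kappa)}\le a\le1,\qquad c/\nu\le\vartheta\le\pi/(6\nu).$$

At the point of the slit corresponding to $w=\pm\tau$, reflection in the imaginary $w$-axis gives
$$h:=\frac{d\omega_z}{dP_z}=\frac{|w(z)+\tau|^2+|w(z)-\tau|^2}{|w(z)+\tau|^2-|w(z)-\tau|^2}=\frac{a^2+\tau^2}{2a\tau\cos\vartheta}.$$
Under $\omega_z$, the ratio $\tau/a$ is the modulus of a Cauchy variable with center $\cos\vartheta$ and scale $\sin\vartheta$. Hence $\int\log h\,d\omega_z\le C$. By Jensen's inequality and (4.3),
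$$\frac13\int\log|f|\,d\omega_z\le\log\int\frac{|f|^{1/3}}h\,d\omega_z+\int\log h\,d\omega_z\le C.$$
With $g=0$ on the slit, the Poisson–Jensen formula now yields
$$\log|f(z)|\le C+\sum_jg(z,\lambda_j)-k\,g(z,\infty).\tag{4.4}$$

A real point $x$ outside the slit has $w(x)=-it$, where $t<1$ for $x<-\nu$ and $t>1$ for $x>2\kappa$. At such a point,
$$g(z,x)=\operatorname{artanh}\frac{2at\sin\vartheta}{a^2+t^2}.$$
This is at most $C/\nu$ on the left ray and at most $g(z,\infty)$ on the right ray. Taking $t=1$ gives $g(z,\infty)\ge c/\sqrt{\nu\kappa}$. By the maximum principle in the upper half-plane,
$$\pi g(z,\lambda)\le\frac C\nu\arg\lambda+g(z,\infty)\big(\pi-\arg(\lambda-2\kappa)\big).\tag{4.5}$$

Assume for the moment that $\operatorname{Im}A>0$. Let $E$ be spanned by eigenvectors of $H=R^*R$ for $\mu_1,\dots,\mu_{n-s}$. The compression of $X$ to $E$ has norm at most $\kappa$. For each of its eigenvalues $\gamma$, comparing angles in the triangle with vertices $0,\gamma,2\kappa$ gives $\pi-\arg(\gamma-2\kappa)\le\arg\gamma$. By Lemma 2.2,
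$$\pi n-\Phi(X-2\kappa I)\le\pi n-\Phi\big((X-2\kappa I)|_E\big)\le\pi s+\Phi(X|_E)\le\pi(s+p).$$
Together with (2.4) and (4.5), this gives
$$\sum_jg(z,\lambda_j)\le Cp/\nu+(s+p)g(z,\infty).$$
By continuity, this bound also holds when $\operatorname{Im}A\ge0$. For $k\ge s+p$, inequality (4.4) becomes
$$\log|f(z)|\le C\ell-c\,(k-s-p)/\sqrt{\nu\kappa}.$$
Since $p\le\ell\nu\le\ell\sqrt{\nu\kappa}$, the theorem follows in this case.

*Step 4: the case $1+p/\ell>\kappa$.* Obtain $Y_1$ from $Y$ by raising all singular values below $1/\kappa$ to $1/\kappa$. By (2.3), $Y-Y_1$ has rank at most $2s$ and norm at most $1/\kappa$. Put $d_1(z)=\det(I-zY)/\det(I-zY_1)$.

For $|z|\ge2\kappa$, the functions $d_1$ and $d_1f$ are analytic and, by (4.1), bounded by $9^s$. Schwarz's lemma gives $|d_1f|\le9^s(2\kappa/|z|)^k$. On the disc $\Delta=\{|z+5i\kappa|\le\kappa\}$, we apply (4.1) with the two matrices exchanged and use (4.2). This gives $|1/d_1|\le100^s$. Thus $\log|f|\le-b$ on $\Delta$, where $b=k\log2-s\log900$. We may assume $b\ge0$.

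The function $\int\log^+|f|\,dP_z-\log|f(z)|$ is nonnegative and superharmonic in the lower half-plane, and is at least $b$ on $\Delta$. By the minimum principle, outside $\Delta$ it is at least
$$\frac b{\log11}\log\left|\frac{z-5i\kappa}{z+5i\kappa}\right|.$$
With (4.3), this gives $\log|f|\le C-cb/\kappa$ on $\Gamma$. The right-hand side is at most $-8\ell$ once $k\ge C(s+\kappa\ell)$. ∎

For $q=s=0$ and integer $p$, this order is already needed for real symmetric matrices.

**Proposition 4.2.** *Let $\kappa\ge4$, $0<\varepsilon\le1/2$, and $\ell=\log(1/\varepsilon)$. Let $A$ be nonsingular and real symmetric, with $p$ negative and at least $\kappa\ell$ positive eigenvalues. For some real HPD $T$ with $\mu_n/\mu_1\le\kappa$ and some initial residual, reduction by the factor $\varepsilon$ requires at least $c\,\ell\sqrt{\kappa\min\{\kappa,1+p/\ell\}}$ steps.*

*Proof.* Choosing $T$ to commute with $A$, we can give $TA$ any real spectrum with the inertia of $A$. For symmetric $X$, the worst relative residual at step $k$ equals $\min_P\max_j|P(\lambda_j)|$, where $P$ ranges over real polynomials with $\deg P\le k$ and $P(0)=1$ [8]. Put $m=\lfloor\min\{p-1,\kappa\ell/6\}\rfloor$.

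If $m<\ell$, the claimed bound has order $\ell\sqrt\kappa$. Take $k=\lfloor\ell\sqrt\kappa/3\rfloor$ and include in the spectrum the $k+1$ Chebyshev extreme points of $[1,\kappa]$. Put the other eigenvalues at $\pm1$. The classical Chebyshev bound shows that the worst relative residual at step $k$ exceeds $\varepsilon$.

If $m\ge\ell$, put $a=\ell/(3m)$ and $d=\lfloor\sqrt{\kappa a/2}\rfloor\ge1$. Let $\mathsf T_j$ be the Chebyshev polynomials, and let $x_0$ be the leftmost zero of $\mathsf T_d$. Define
$$Q(x)=\mathsf T_m\left(\frac{1+a^2-2\mathsf T_d(x+x_0)^2}{1-a^2}\right).$$
The set $\{x:a\le|\mathsf T_d(x+x_0)|\le1\}$ consists of $2d$ intervals with disjoint interiors, on each of which $Q$ alternates between $\pm1$ at $m+1$ points. Exactly one of these intervals is negative. Markov's inequality gives $a/d^2\le|x|\le2$ on the set. At most $p$ of the alternation points are negative, and there are at most $4dm\le\kappa\ell$ in total. We may therefore take them, with repetitions, as the spectrum, and then $\mu_n/\mu_1\le2d^2/a\le\kappa$.

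Suppose that $\deg P\le2dm$, $P(0)=1$, and $|P|<1/Q(0)$ at all these points. Then the nonzero polynomial $Q-Q(0)P$ has $m$ zeros inside each interval and another at $0$. This exceeds its degree. The worst relative residual at step $2dm$ is thus at least
$$\frac1{Q(0)}\ge\left(\frac{1-a}{1+a}\right)^m>e^{-3am}=\varepsilon.$$
Finally, $2dm\ge\sqrt{\kappa\ell m/6}$ and $m\ge c\min\{\kappa\ell,\ell+p\}$. ∎

## 5. Conclusions

The spectrum of $T|A|$ controls the individual eigenvalue moduli of $TA$ for dissipative matrices congruent to a unitary matrix, with the total phase in place of the number of negative eigenvalues. We have determined exactly which index shifts admit a uniform bound. The constants are optimal for $p\le s$, and also when no restriction is placed on $p$. The same spectral data bound the GMRES iteration count without reference to eigenvector conditioning.

We have not determined the best constant in (2.2) for $1\le s<p<k/2$. By Theorems 2.3 and 3.2, it lies between $K(k,s,p)$ and $K(k,s,k/2)$.
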